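# Tight Complexity Bounds for Strongly Convex Finite-Sum Optimization below Mean-Squared Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Average smoothness bounds the second moment of the gradient increments of a finite sum. For a strongly convex sum of $n$ functions with condition number $\kappa$, it leads to the complexity $n+n^{3/4}\sqrt\kappa$ up to logarithms, whether or not the components are convex. We ask what happens when only a moment of order $p\in[1,2)$ is bounded, and find that convexity of the components then changes the exponent of the condition number. Put $\bar\kappa=\kappa/n^{1-1/p}$. With arbitrary components, every randomized algorithm needs $\Omega(n\sqrt{\bar\kappa})$ queries. With convex components, the complexity is $\tilde\Theta(n\bar\kappa^{2p/(3p+2)})$ once $n$ exceeds a polynomial in $\bar\kappa$. This is polynomially smaller than the bound given by accelerated variance reduction. For $p=1$ and strongly convex components, we obtain $\Theta(n\kappa^{2/5}\log^{4/5}(1/\epsilon))$, with no logarithmic gap, when $\kappa$ is large, $e^{-\kappa^2}\le\epsilon\le1/\kappa$ and $n\ge\mathrm{poly}(1/\epsilon)$.

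## 1 INTRODUCTION

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $F$ is $\mu$-strongly convex with minimizer $x^*$. The components are accessed through the Incremental First-order Oracle (IFO) of Agarwal and Bottou (2015), which answers a query $(x,i)$ with $[f_i(x),\nabla f_i(x)]$. An algorithm knows the parameters of the problem class and a point $x^0$ with $\|x^0-x^*\|\le B$. It *solves* the problem if, with probability at least $2/3$, its output satisfies
$$\|\hat x-x^*\|\le\epsilon B.\tag{2}$$
Complexity means the worst-case number of IFO queries, over all dimensions $d$.

Zhang, Shu and He (2020) study (1) under two assumptions: each component is $L$-smooth and strongly convex, or the components are $L$-average smooth. Their smoothness conditions are the cases $p=\infty$ and $p=2$ of
$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^p\Big)^{1/p}\le L\|x-y\|\qquad\text{for all }x,y.\tag{3}$$
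Two features of their paper suggest going below $p=2$. First, their derivation of the $L$-smoothness of $F$ from (3) works for every $p\ge1$. Second, their hard instance for $p=2$ has convex components, although the matching algorithms do not need them to be convex. Convexity of the components therefore has no effect on the complexity at $p=2$. We ask what the complexity is for $p<2$, and whether convexity is still irrelevant there.

Throughout, we write
$$\kappa=\frac L\mu,\qquad\bar\kappa=\frac{\kappa}{n^{1-1/p}},\qquad\alpha=\frac{4p}{3p+2}.$$
The exponent $\alpha$ increases from $4/5$ at $p=1$ to $1$ at $p=2$.

### 1.1 Two Cases to Study

We assume (3) with $1\le p<2$ and distinguish two cases.

**Case (A): each $f_i$ is $\mu$-strongly convex.** For individually $L$-smooth components, Katyusha (Allen-Zhu, 2017) and the method of Lan and Zhou (2018) use $\tilde O(n+\sqrt{n\kappa})$ queries. Lower bounds for that class are given by Woodworth and Srebro (2016), Lan and Zhou (2018), Hannah et al. (2018) and Zhang et al. (2020). Condition (3) makes each component $n^{1/p}L$-smooth, so these methods solve Case (A) with $\tilde O(n+n\sqrt{\bar\kappa})$ queries. At $p=2$ this is the optimal order $n+n^{3/4}\sqrt\kappa$ (Zhou and Gu, 2019; Zhang et al., 2020). For $p<2$, the only lower bound we know is the one inherited from $p=2$.

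**Case (B): only $F$ is assumed $\mu$-strongly convex.** At $p=2$, KatyushaX attains $\tilde O(n+n^{3/4}\sqrt\kappa)$ without convex components (Allen-Zhu, 2018; Zhou and Gu, 2019). For every $p\ge1$, accelerated gradient descent (AGD) on $F$ uses $\tilde O(n\sqrt\kappa)$ queries (Nesterov, 2004).

Recent work compares mean-squared smoothness with the stronger individual smoothness for nonconvex sums (Peng et al., 2026). Weaker moment conditions appear as $q$-weak average smoothness in stochastic optimization with heavy-tailed noise (Sadiev, 2026). To our knowledge, the IFO complexity of Cases (A) and (B) has not been determined. Table 1 compares the bounds.

**Table 1.** IFO queries for $1\le p<2$, large $\bar\kappa$ and a small constant $\epsilon$. Logarithmic factors are omitted.

| | Case (A) | Case (B) |
|---|---|---|
| Earlier lower bound | $n+n^{3/4}\sqrt\kappa$ | $n+n^{3/4}\sqrt\kappa$ |
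| Upper bound from Katyusha (A) or AGD (B) | $n\sqrt{\bar\kappa}$ | $n\sqrt\kappa$ |
| New lower bound | $n\min\{n,\bar\kappa^{2p/(3p+2)}\}$ (Theorem 3.1) | $n\sqrt{\bar\kappa}$ (Theorem 3.4) |
| New upper bound | $n\bar\kappa^{2p/(3p+2)}+\mathrm{poly}(\bar\kappa)$ (Theorem 3.2) | |

### 1.2 Our Contributions

- For Case (A), we give an algorithm whose leading cost is $n(\sqrt{\bar\kappa}\log(\kappa/\epsilon))^{\alpha}$. For large $n$, it improves on accelerated variance reduction by a factor $\bar\kappa^{(2-p)/(6p+4)}$. A restarted version requires only convex components and a strongly convex average.
- We prove a lower bound with the same exponents of $\bar\kappa$ and of the logarithm. It holds for all randomized algorithms, with no span assumption and no restriction on the choice of components.
- For Case (B), we prove the lower bound $\Omega(n\sqrt{\bar\kappa})$. Convexity of the components thus gives a polynomial advantage for every $p<2$. At $p=1$, without convexity, no incremental method improves on AGD by more than a logarithmic factor.

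The algorithm uses known ingredients: cutting-plane models (Kelley, 1960), a separate lower model for each component as in MISO (Mairal, 2015), and a growing set of important terms as in Clarkson (1995). Its one-step gain estimate is of the kind used for SDCA (Shalev-Shwartz and Zhang, 2013). The new part is the analysis, which obtains a rate faster than $\sqrt{\bar\kappa}$ without momentum. The lower bounds use flat regions (Woodworth and Srebro, 2016), randomly assigned links (Arjevani and Shamir, 2017) and random rotations (Carmon et al., 2020). Case (B) also adapts the smooth progress indicator of Arjevani et al. (2023).

## 2 PRELIMINARIES

Norms are Euclidean for vectors and spectral for matrices, and $[n]=\{1,\dots,n\}$. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. It is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition 2.1.** Differentiable functions $\{f_i\}_{i=1}^n$ are *$(L,p)$-average smooth* if they satisfy (3).

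By Jensen's inequality, $F$ is then $L$-smooth. So $F(x)-F(x^*)$ lies between $\frac\mu2\|x-x^*\|^2$ and $\frac L2\|x-x^*\|^2$, and our bounds translate to function values. For $C^2$ components, Minkowski's inequality shows that (3) is equivalent to
$$\Big(\frac1n\sum_i\|\nabla^2f_i(x)v\|^p\Big)^{1/p}\le L\|v\|\qquad\text{for all }x,v.$$
We will also use the exponent
$$r=\frac{2p}{2-p},\qquad\text{which satisfies}\qquad\frac1r=\frac1p-\frac12,\qquad\frac1\alpha=1+\frac1{2r}.\tag{4}$$

Both adversarial functions are chains in which the $k$-th link belongs to a secret component $\pi_k$. Let $\Pi$ be either $[n]^D$ or, if $D\le n/2$, the set of sequences in $[n]^D$ with distinct entries.

**Definition 2.2.** Lipschitz $C^2$ functions $g_i^\pi:\mathbb R^D\to\mathbb R$, for $i\in[n]$ and $\pi\in\Pi$, form a *hidden chain with margin $\delta>0$* if the following hold.

- The average $\bar g=\frac1n\sum_ig_i^\pi$ is convex and does not depend on $\pi$.
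- Fix $i$ and $k\in[D]$, and restrict $g_i^\pi$ to $\{x:|x_j|<\delta\text{ for all }j\ge k\}$. If $i\ne\pi_k$, the restriction depends only on $x_1,\dots,x_{k-1}$ and $\pi_1,\dots,\pi_{k-1}$. If $i=\pi_k$, it depends only on $x_1,\dots,x_k$ and $\pi_1,\dots,\pi_k$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $R>0$ and $U\in\mathbb R^{d\times D}$ with orthonormal columns, define
$$f_i(x)=\|x\|^2+\chi(\|x\|^2/R^2)\,g_i^\pi(U^\top x).\tag{5}$$

**Lemma 1.** *Suppose that a hidden chain is $(L_0,p)$-average smooth for every $\pi$, and let $z$ minimize $\|x\|^2+\bar g(x)$ on $\mathbb R^D$. The following hold if $R$, and then $d$, are large enough.*

*(a) The functions (5) are $(L_0+3,p)$-average smooth, and $F$ is $1$-strongly convex with $x^*=Uz$. If $g_i^\pi$ is convex, then $f_i$ is $1$-strongly convex.*

*(b) Let $1\le N\le D$. For every algorithm making at most $nN/16$ queries, there are $U$ and $\pi$ such that, with probability at least $0.4$,*
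$$\|\hat x-x^*\|^2\ge\sum_{k>N}(|z_k|-\delta)_+^2.$$

Translating and rescaling the argument and the values changes $x^0$, $B$ and $\mu$ without changing $\kappa$ or $\epsilon$. In the lower bounds we therefore take $x^0=0$, $\mu=1$ and $B=\|z\|$.

## 3 MAIN RESULTS

In this section $1\le p<2$, and $c,C$ denote positive absolute constants. We begin with the lower bound for Case (A).

**Theorem 3.1.** *Let $\kappa\ge6$ and $0<\epsilon<1/2$. Every randomized algorithm that solves all instances of Case (A) needs at least*
$$\frac n{16}\left\lfloor\min\left\{\frac n4,\ \Big(\frac{\sqrt{\bar\kappa}}5\log\frac1{2\epsilon}\Big)^{\alpha}\right\}\right\rfloor$$
*IFO queries.*

The next theorem shows that this exponent is attained.

**Theorem 3.2.** *Let $\bar\kappa\ge1$, $0<\epsilon<1/2$ and $\Lambda=\log(5\kappa/\epsilon^2)$. Algorithm 1 of Section 4.2 solves every instance of Case (A), in any dimension, with*
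$$O\Big(n\Lambda+n\big(\sqrt{\bar\kappa}\,\Lambda\big)^{\alpha}+(\bar\kappa\Lambda/\epsilon)^{C/(2-p)}\Big)$$
*IFO queries.*

Suppose that $\bar\kappa$ exceeds an absolute constant, $\exp(-\bar\kappa^r)\le\epsilon\le\kappa^{-a}$ for a fixed $a>0$, and $n\ge(\bar\kappa\Lambda/\epsilon)^{C/(2-p)}$. Then the middle term dominates, and the two theorems agree up to a factor depending only on $a$. For $p=1$ the complexity is
$$\Theta\Big(n\,\kappa^{2/5}\log^{4/5}\frac1\epsilon\Big).$$

Restarting removes the polynomial dependence on $1/\epsilon$ and weakens the convexity assumption.

**Corollary 3.3.** *Let $\{f_i\}$ be convex and $(L,p)$-average smooth, let $F$ be $\mu$-strongly convex, and let $\bar\kappa\ge1$ and $0<\epsilon<1/2$. The problem can be solved with*
$$\tilde O\Big(\big(n\bar\kappa^{2p/(3p+2)}+\bar\kappa^{C/(2-p)}\big)\log\frac1\epsilon\Big)$$
*queries. Here $p$ is fixed, and $\tilde O$ hides powers of $\log(4\kappa)$ and $\log\log(4/\epsilon)$.*

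Finally, convexity of the components cannot be dropped.

**Theorem 3.4.** *Let $\kappa\ge6$ and $0<\epsilon\le1/3$. Every randomized algorithm that solves all instances of Case (B) needs at least $\frac n{16}\lfloor c\sqrt{\bar\kappa}\rfloor$ IFO queries.*

**Remark.** Theorem 3.2 counts only oracle calls. Between calls, the algorithm minimizes an explicit convex piecewise quadratic function. The additive polynomial has a large degree, which we have not optimized. We claim optimality in Case (A) only when $n$ is large enough to absorb it. Up to logarithms, this covers a range of the form $1\le\bar\kappa\le n^{c(2-p)}$.

## 4 PROOFS OF MAIN RESULTS

The lemmas are proved in the Appendix.

### 4.1 Proof of Theorem 3.1

Let $N$ be the integer part appearing in the theorem. We may assume $N\ge1$. Set
$$D=2N\le n/2,\qquad\lambda=\frac{\bar\kappa}{6D^{1/r}}.$$
For small $\delta>0$, take an even $C^2$ function $h$ with $0\le h''\le\lambda$ such that $h=0$ on $[-2\delta,2\delta]$, $h''(t)=\lambda$ for $3\delta\le|t|\le1$, and $h''(t)=0$ for $|t|\ge2$. For $\pi$ with distinct entries, define
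$$g_i^\pi(x)=n\sum_{k:\,\pi_k=i}h(x_{k-1}-x_k),\qquad x_0:=1.\tag{6}$$
These functions are convex and Lipschitz, and $\bar g=\sum_kh(x_{k-1}-x_k)$. If $|x_j|<\delta$ for all $j\ge k$, every link after the $k$-th vanishes. Hence (6) is a hidden chain with margin $\delta$.

Each component contains at most one link. With $v_0=0$, Hölder's inequality and (4) give
$$
\begin{aligned}
\Big(\frac1n\sum_i\|\nabla^2g_i^\pi(x)v\|^p\Big)^{1/p}
&\le\sqrt2\,\lambda n^{1-1/p}\Big(\sum_{k=1}^D|v_{k-1}-v_k|^p\Big)^{1/p}\\
&\le2\sqrt2\,\lambda n^{1-1/p}D^{1/r}\|v\|\le\frac\kappa2\|v\|.
\end{aligned}
$$
Since $\kappa/2+3\le\kappa$, Lemma 1(a) yields instances of Case (A).

**Lemma 2.** *For the chain (6) and all sufficiently small $\delta$,*
$$\sum_{k>N}(|z_k|-\delta)_+^2>\frac14\exp\Big(-\frac{10N^{1/\alpha}}{\sqrt{\bar\kappa}}\Big)\|z\|^2.$$

By the choice of $N$, the right side is at least $\epsilon^2B^2$. Lemma 1(b) shows that an algorithm with at most $nN/16$ queries violates (2) on some instance with probability at least $0.4$. ∎

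### 4.2 Proof of Theorem 3.2

Normalize so that $x^0=0$, $F(0)=0$ and $\mu=B=1$. Put $b=\nabla F(0)$ and
$$\phi_i(x)=\frac1n\Big[f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle-\frac12\|x\|^2\Big].$$
Then $F(x)=\langle b,x\rangle+\frac12\|x\|^2+\sum_i\phi_i(x)$. Each $\phi_i$ is convex and nonnegative, with $\phi_i(0)=0$ and $\nabla\phi_i(0)=0$.

Strong convexity gives $\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge\|x-y\|^2$. Subtracting $x-y$ therefore does not lengthen a gradient increment, and (3) implies
$$\sum_i\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^p\le\bar\kappa^p\|x-y\|^p.\tag{7}$$
In particular, each $\phi_i$ is $\bar\kappa$-smooth.

The algorithm maintains convex functions $\psi_i$ with $0\le\psi_i\le\phi_i$, together with
$$M(x)=\langle b,x\rangle+\frac12\|x\|^2+\sum_i\psi_i(x),\qquad u=\arg\min_{\|x\|\le1}M(x).$$
To *refine* component $i$, it replaces $\psi_i$ by the maximum of $\psi_i$ and the tangent of $\phi_i$ at $u$, records $w_i=u$, and then recomputes $u$. This needs one query at $(u,i)$. The algorithm also keeps a list $H$ of components that have shown a large gradient.

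> **Algorithm 1** (parameters $T,G,\tau$).
>
> Query every component at $0$. Set all $\psi_i=0$ and $H=\emptyset$. Repeat the following iteration $nT$ times, then output $u$.
>
> 1. Draw $i\in[n]$ uniformly. If $i\in H$, end the iteration. Otherwise, query component $i$ at $u$ and at $2u$. If $\max\{\|\nabla\phi_i(u)\|,\|\nabla\phi_i(2u)\|\}>G$, add $i$ to $H$. Whether or not it was added, refine $i$.
> 2. While some $j\in H$ has $\|u-w_j\|>\tau$, refine $j$.

Ties are broken by a fixed rule. For the analysis, write the tangent of $\phi_i$ at $x^*$ as
$$\ell_i(x)=\langle y_i,x\rangle-q_i,\qquad y_i=\nabla\phi_i(x^*),$$
and put $s_i=\langle y_i,x^*\rangle=q_i+\phi_i(x^*)$. Since $\ell_i(0)\le\phi_i(0)=0$, both $q_i$ and $s_i$ are nonnegative.

Every $\phi_i$ may have curvature of order $\bar\kappa$ somewhere. The next lemma shows that only a few have large average curvature between $0$ and $x^*$.

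**Lemma 3.** *For every $\lambda>0$, there is a set $W\subseteq[n]$ with $|W|\le(\bar\kappa/\lambda)^r$ such that $\|y_i\|^2\le\lambda s_i$ for all $i\notin W$.*

We choose
$$N=(\sqrt{\bar\kappa}\,\Lambda)^\alpha,\qquad\lambda=\max\{1,(N/\Lambda)^2\},\qquad T=\lceil130(N+\Lambda)\rceil.$$
By (4), this gives
$$|W|\le(\bar\kappa\Lambda^2/N^2)^r=N,\qquad\sqrt\lambda\,\Lambda\le N+\Lambda.\tag{8}$$

Fix a second threshold $G_1\ge G$, and let $J=\{i:\|y_i\|>G_1\}$. By (7), $|J|\le(\bar\kappa/G_1)^p$. Our potential is
$$\mathcal E=\Delta+\sum_{i\in J\setminus H}s_i,\qquad\text{where }\Delta=F(x^*)-M(u).$$
Let $V$ be the running sum of the squared slopes $\|\nabla\phi_i(u)\|^2$ over the refinements of components not in $H$.

**Lemma 4.** *(a) At all times, $\frac12\|u-x^*\|^2\le\Delta\le\mathcal E\le2\kappa$, and $\mathcal E$ never increases.*

*(b) Each member of $H$ is refined at most $2\kappa/\tau^2$ times in Step 2.*

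*(c) At the end of the run, $\mathbb E|H|\le5T(\bar\kappa/G)^p$ and $\mathbb EV\le TG^{2-p}\bar\kappa^p$.*

At the start of an iteration, let $A$ be the set of indices outside $H$ that would enter $H$ if drawn. Call the iteration *regular* if $A\cap W=\emptyset$. Put $\eta=\bar\kappa\tau^2/2$ and
$$\rho=\eta(|H|+|A|)+G|J|+V+2G_1^{2-p}\bar\kappa^p.$$

**Lemma 5.** *In a regular iteration, conditionally on the past, the next potential $\mathcal E'$ satisfies*
$$\mathbb E[\mathcal E-\mathcal E']\ge\frac{\mathcal E-3\rho}{3n\sqrt\lambda}.$$

We now fix the thresholds. Let $\theta=\epsilon^2/2$ and $H_{\max}=50T(\bar\kappa/G)^p$. Choose $G_1$, then $G\le G_1$, and then $\tau$, each as large as possible in $(0,1]$, so that each of
$$2G_1^{2-p}\bar\kappa^p,\qquad G(\bar\kappa/G_1)^p,\qquad10TG^{2-p}\bar\kappa^p,\qquad2\eta H_{\max}$$
is at most $\theta/24$. Since $T=O(\bar\kappa\Lambda)$, the quantities $1/G_1$, $1/G$, $H_{\max}$ and $1/\tau$ are all at most $(\bar\kappa\Lambda/\epsilon)^{O(1/(2-p))}$.

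By Lemma 4(c) and Markov's inequality, with probability at least $0.8$ the whole run satisfies
$$|H|\le H_{\max},\qquad V\le10TG^{2-p}\bar\kappa^p.\tag{9}$$
Applying (7) at $u$ and $2u$ gives $|A|\le5(\bar\kappa/G)^p\le H_{\max}$. So (9) implies $\rho\le\theta/6$ in every iteration.

We next count the iterations that start with $\mathcal E>\theta$ and $\rho\le\theta/6$. An irregular iteration adds a new member of $W$ to $H$ with probability at least $1/n$. The expected number of irregular iterations is therefore at most $n|W|$. In a regular iteration with $\mathcal E>\theta$ and $\rho\le\theta/6$, Lemma 5 gives
$$\mathbb E\log\frac{\mathcal E+\theta}{\mathcal E'+\theta}\ge\frac{\mathbb E[\mathcal E-\mathcal E']}{\mathcal E+\theta}\ge\frac{\mathcal E-\theta/2}{3n\sqrt\lambda(\mathcal E+\theta)}\ge\frac1{12n\sqrt\lambda}.$$
The quantity $\log(\mathcal E+\theta)$ never increases, and its total decrease is at most $\log(1+2\kappa/\theta)\le\Lambda$. By (8), the expected number of counted iterations is at most
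$$n|W|+12n\sqrt\lambda\,\Lambda\le13n(N+\Lambda)\le nT/10.$$
If (9) holds and the final potential exceeds $\theta$, then all $nT$ iterations are counted. This has probability at most $0.1$. Hence, with probability at least $0.7$, (9) holds and the final potential is at most $\theta$. Lemma 4(a) then gives $\|u-x^*\|\le\epsilon$.

To obtain a worst-case cost, stop the algorithm if $|H|$ exceeds $H_{\max}$. This does not affect the successful event above. By Lemma 4(b), the number of queries is at most
$$n+2nT+2\kappa H_{\max}/\tau^2.$$
Finally, $\kappa=n^{1-1/p}\bar\kappa$, and Young's inequality gives $\kappa H_{\max}/\tau^2\le n+(\bar\kappa H_{\max}/\tau^2)^p$. ∎

### 4.3 Proof of Corollary 3.3

The functions $f_i+\frac\mu2\|\cdot-x^0\|^2$ belong to Case (A) with constant $2L$. Let $\tilde x$ minimize their average. Since $\nabla F(\tilde x)=\mu(x^0-\tilde x)$, strong convexity of $F$ gives $\langle x^0-\tilde x,\tilde x-x^*\rangle\ge\|\tilde x-x^*\|^2$. It follows that $\|\tilde x-x^*\|\le B/2$ and $\|\tilde x-x^0\|\le B$.

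Run Algorithm 1 independently $k$ times on this problem with accuracy $1/12$. By Hoeffding's inequality, with probability $1-e^{-\Omega(k)}$ more than half of the outputs lie within $B/12$ of $\tilde x$. Select an output that lies within $B/6$ of more than half of the outputs. On this event, such an output exists and is within $B/4$ of $\tilde x$, hence within $3B/4$ of $x^*$.

Restart from it with radius $3B/4$. We need $O(\log(1/\epsilon))$ stages, and $k=O(\log\log(4/\epsilon))$ suffices for a union bound over them. ∎

### 4.4 Proof of Theorem 3.4

In (6), all links can be curved at the same point, each within its own component. This costs the factor $D^{1/r}$. With nonconvex components, we can share all links except one equally among the components.

Let $\lambda=c_1\bar\kappa$ for a small absolute constant $c_1$. Set $N=\lfloor\sqrt\lambda/13\rfloor$ and $D=2N$, and assume $N\ge1$. Take an even $C^2$ function $h$ with $0\le h''\le\lambda$, $h=0$ on $[-8,8]$, and $h'(t)=\lambda$ for $t\ge10$. Fix a smooth $\Gamma:\mathbb R\to[0,1]$ with $\Gamma(0)=1$ and $\Gamma=0$ on $[1,\infty)$. With $x_0:=40N$, put
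$$\Theta_k(x)=\Gamma\Big(\sum_{j\ge k}(|x_j|-1)_+^4\Big),\qquad Q_k(x)=h(x_{k-1}-x_k)-h(x_{k-1}).$$
For $\pi\in[n]^D$, define
$$g_i^\pi(x)=\sum_{k=1}^Dh(x_{k-1}-x_k)+\sum_{k=1}^D\big(n\mathbf 1\{\pi_k=i\}-1\big)\Theta_k(x)Q_k(x).\tag{10}$$

**Lemma 6.** *The functions (10) form a hidden chain with margin $1$. They are $(C\lambda n^{1-1/p},p)$-average smooth for an absolute constant $C$.*

**Lemma 7.** *For the chain (10), we have $20N\le z_k\le40N$ for every $k\in[D]$.*

Choose $c_1=1/(2C)$. Lemmas 6 and 1(a) then give instances of Case (B). By Lemma 7,
$$\sum_{k>N}(z_k-1)^2\ge361N^3>\frac{3200N^3}9\ge\frac{\|z\|^2}9.$$
By Lemma 1(b), an algorithm with at most $nN/16$ queries has $\|\hat x-x^*\|>B/3$ on some instance with probability at least $0.4$. ∎

## 5 CONCLUSION

At $p=2$, convex and nonconvex components lead to the same complexity. For every $p<2$ they differ polynomially. Arbitrary components require $\Omega(\sqrt{\bar\kappa})$ passes over the data, while $\tilde\Theta(\bar\kappa^{2p/(3p+2)})$ passes are necessary and sufficient for convex components when $n$ is large.

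Our upper bound does not settle Case (A) for small $n$, where maintaining the list $H$ dominates the cost. Combining Theorem 3.1 with the lower bound for $p=2$ suggests that the complexity for all $n$ is $n+n\bar\kappa^{2p/(3p+2)}+n^{3/4}\sqrt\kappa$ up to logarithms. We leave this open.

# Appendix

## A Proof of the Lemma in Section 2

### A.1 Proof of Lemma 1

(a) Differentiating (5) gives
$$\nabla^2f_i(x)=2I+\chi(\|x\|^2/R^2)\,U\nabla^2g_i^\pi(U^\top x)U^\top+\mathcal R_i(x),$$
where $\mathcal R_i$ collects the terms containing a derivative of the cutoff. It vanishes outside the ball of radius $2R$. Inside that ball, $g_i^\pi=O(R)$ and $\nabla g_i^\pi=O(1)$ as $R\to\infty$, while the gradient and Hessian of the cutoff are $O(1/R)$ and $O(1/R^2)$. These estimates are uniform in $d,U,\pi,i$.

We can therefore choose $R>\|z\|$ so that $\|\mathcal R_i\|\le1$ everywhere. The convexity claims follow at once, and the smoothness claim follows from Minkowski's inequality. The cutoff equals $1$ near $Uz$, so $\nabla F(Uz)=0$.

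(b) Draw $U$ and $\pi$ independently and uniformly, and condition on the random seed of the algorithm. We first run the algorithm against an ideal oracle that works in phases $k=1,\dots,N$. In phase $k$, the oracle evaluates (5) with $g_i^\pi$ replaced by the function of $k-1$ or $k$ coordinates from Definition 2.2. For $i=\pi_k$, we take this function to be $g_i^\pi(x_1,\dots,x_k,0,\dots,0)$ when $|x_k|<\delta$, and zero otherwise. Phase $k$ ends with the first query to component $\pi_k$.

Call a phase *short* if it ends within $n/8$ queries. Condition on $U,\pi_1,\dots,\pi_{k-1}$. This determines the transcript before phase $k$, and the sequence of indices that the algorithm tries until it hits $\pi_k$. Each index equals $\pi_k$ with conditional probability at most $2/n$. So phase $k$ is short with probability at most $1/4$.

Completing $N$ phases within $nN/16$ queries requires at least $N/2$ short phases. By Markov's inequality, this has probability at most $1/2$.

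Now let $x$ be a query point or the output, chosen during phase $k$. The event of being in phase $k$ at that time, and the point $x$, are determined by $\pi$ and the first $k-1$ columns of $U$. Given these, each column $U_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. If $\|x\|\le2R$, Chebyshev's inequality gives
$$\Pr\big[|\langle U_j,x\rangle|\ge\delta\big]\le\frac{4R^2}{\delta^2(d-D)}.$$
For large $d$, a union bound shows that, with probability at least $0.9$, none of these events occurs. The ideal oracle then agrees with the true one. For $\|x\|\le2R$ this follows from Definition 2.2, and for $\|x\|>2R$ both evaluate $\|x\|^2$.

Thus, with probability at least $0.4$, either $\|\hat x\|>2R$ or $|\langle U_j,\hat x\rangle|<\delta$ for all $j>N$. In the first case $\|\hat x-x^*\|\ge\|z\|$. In the second case we project $\hat x-x^*$ onto $U_{N+1},\dots,U_D$. Both cases give the claimed inequality. Averaging over the seed and then fixing a suitable pair $(U,\pi)$ finishes the proof. ∎

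## B Proof of the Lemma in Section 4.1

### B.1 Proof of Lemma 2

Let $\bar z$ minimize $\|x\|^2+\frac\lambda2\sum_{k=1}^D(x_{k-1}-x_k)^2$ with $x_0=1$. The optimality conditions are $\bar z_{k-1}+\bar z_{k+1}=(2+2/\lambda)\bar z_k$, with $\bar z_0=1$ and $\bar z_{D+1}=\bar z_D$. Hence
$$\bar z_k=\frac{\cosh(\omega(D+\frac12-k))}{\cosh(\omega(D+\frac12))},\qquad\text{where }\omega>0,\ \cosh\omega=1+\frac1\lambda.$$
Since $\cosh(a-t)\ge e^{-t}\cosh a$ for $t\ge0$, we have $\bar z_{k+N}\ge e^{-\omega N}\bar z_k$ for $1\le k\le N$. Therefore
$$\sum_{k>N}\bar z_k^2\ge\tfrac12e^{-2\omega N}\|\bar z\|^2.$$
From $\cosh\omega\ge1+\omega^2/2$, $1/r\le1/2$ and (4), we get
$$\omega N\le N\sqrt{12(2N)^{1/r}/\bar\kappa}\le5N^{1/\alpha}/\sqrt{\bar\kappa}.$$

The differences $\bar z_{k-1}-\bar z_k$ lie in $[0,1]$, where $|h'(t)-\lambda t|\le3\lambda\delta$. So the gradient of $\|x\|^2+\bar g(x)$ at $\bar z$ has norm at most $6\lambda\delta\sqrt D$. By strong convexity, $z\to\bar z$ as $\delta\to0$, and the claim follows. ∎

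## C Proof of Lemmas in Section 4.2

### C.1 Proof of Lemma 3

We first find positive semidefinite matrices $S_i$ such that
$$y_i=S_ix^*,\qquad\sum_i\|S_iv\|^p\le\bar\kappa^p\|v\|^p\quad\text{for all }v.\tag{11}$$
If the $\phi_i$ are $C^2$, take $S_i=\int_0^1\nabla^2\phi_i(tx^*)\,dt$ and use (7) and Minkowski's inequality. In general, convolve all $\phi_i$ with the same mollifier. This preserves convexity and (7). The resulting matrices are bounded, and the mollified gradients converge to $\nabla\phi_i$. Any subsequential limit of the matrices satisfies (11).

Let $W=\{i:\|S_i\|>\lambda\}$. For $i\notin W$, positive semidefiniteness gives
$$\|y_i\|^2\le\|S_i\|\langle x^*,S_ix^*\rangle\le\lambda s_i.$$

To bound $|W|$, we use the random-sign argument familiar from factorization theory (Maurey, 1974). Let $v_i$ be a unit top eigenvector of $S_i$, and let $v=\sum_{i\in W}\varepsilon_iv_i$ with independent uniform signs $\varepsilon_i$. For $i\in W$ we have $\mathbb E[\varepsilon_iS_iv]=S_iv_i$, so $\mathbb E\|S_iv\|^p\ge\lambda^p$ by Jensen's inequality. Also $\mathbb E\|v\|^p\le(\mathbb E\|v\|^2)^{p/2}=|W|^{p/2}$. Taking expectations in (11) gives $|W|\lambda^p\le\bar\kappa^p|W|^{p/2}$, that is, $|W|\le(\bar\kappa/\lambda)^r$. ∎

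### C.2 Proof of Lemma 4

(a) The model $M$ is $1$-strongly convex, is at most $F$, and never decreases. In particular,
$$M(x)\ge M(u)+\tfrac12\|x-u\|^2\qquad\text{for }\|x\|\le1.\tag{12}$$
Taking $x=x^*$ gives $\Delta\ge\frac12\|u-x^*\|^2$. Since $M(u)$ and $H$ only grow and $s_i\ge0$, the potential is at least $\Delta$ and never increases.

Smoothness of $F$ gives $\|b\|\le\kappa$. Thus $M(u)\ge-\kappa$, and $F(x^*)\le0$ implies $\Delta\le\kappa$. From $\nabla F(x^*)=0$ we get $\sum_is_i=-\langle b,x^*\rangle-\|x^*\|^2\le\kappa$. Hence $\mathcal E\le2\kappa$.

(b) The point $w_j$ minimized an earlier model. If $\|u-w_j\|>\tau$, then (12) for that model shows that the minimum value has since grown by at least $\tau^2/2$. Its total growth is at most $\kappa$.

(c) By (7), at most $(1+2^p)(\bar\kappa/G)^p\le5(\bar\kappa/G)^p$ components have a gradient of norm greater than $G$ at $u$ or $2u$. Also
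$$\sum_i\min\{G,\|\nabla\phi_i(u)\|\}^2\le G^{2-p}\bar\kappa^p.\tag{13}$$
Dividing these two bounds by $n$ bounds the expected increments of $|H|$ and $V$ in one iteration. Summing over the $nT$ iterations gives the claim. ∎

### C.3 Proof of Lemma 5

Unprimed quantities refer to the start of the iteration, and primed quantities to its end. Put $\xi_i=\ell_i(u)-\psi_i(u)$. Since $\nabla F(x^*)=0$,
$$\langle b,u\rangle+\tfrac12\|u\|^2+\sum_i\ell_i(u)=F(x^*)+\tfrac12\|u-x^*\|^2.$$
Subtracting $M(u)$ gives
$$\Delta\le\sum_i\xi_i.\tag{14}$$
Between iterations, Step 2 and the $\bar\kappa$-smoothness of $\phi_j$ guarantee
$$\psi_j(u)\ge\phi_j(u)-\eta\ge\ell_j(u)-\eta\qquad\text{for }j\in H.\tag{15}$$
For $i\notin H$, let $\beta_i\le G$ be the largest norm of a slope of $\psi_i$. Then $\sum_{i\notin H}\beta_i^2\le V$. Since $\psi_i(0)=0$, we also have $\psi_i\le G$ on the unit ball.

**The gain from one component.** For $i\notin H$, let $\gamma_i=M'(u')-M(u)\ge0$ be the gain if $i$ is drawn. Let $a_i$ be the affine function $\ell_i$ if $i\in A$, and the tangent of $\phi_i$ at $u$ otherwise. Let $\sigma_i$ be the norm of its slope, and put $\eta_i=\eta\mathbf 1\{i\in A\}$.

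In both cases $a_i(u)\ge\ell_i(u)$. If $i$ is drawn, then $\psi_i'(u')\ge a_i(u')-\eta_i$. This follows from (15) when $i\in A$, and from the refinement in Step 1 otherwise. We also have $\psi_i'\ge\psi_i$. So, with $t=\lambda^{-1/2}\in(0,1]$,
$$\psi_i'(u')-\psi_i(u')\ge t\big(a_i(u')-\eta_i-\psi_i(u')\big)\ge t\big(\xi_i-\eta_i-(\sigma_i+\beta_i)\|u'-u\|\big).$$
The other models do not decrease, so (12) gives
$$\gamma_i\ge\tfrac12\|u'-u\|^2+\psi_i'(u')-\psi_i(u')\ge t(\xi_i-\eta_i)-\tfrac{t^2}2(\sigma_i+\beta_i)^2.$$
Rearranging,
$$\xi_i\le\sqrt\lambda\,\gamma_i+\eta_i+\frac{\sigma_i^2+\beta_i^2}{\sqrt\lambda}.\tag{16}$$

**Summing over the components.** Put $P=J\setminus H$. We split (14) into four groups.

- For $i\in H$, (15) gives $\xi_i\le\eta$.
- For $i\in P\setminus A$, convexity gives $\ell_i(2u)\le\phi_i(2u)\le\langle\nabla\phi_i(2u),2u\rangle\le2G$. Hence $\xi_i\le\ell_i(u)=\frac12\ell_i(2u)+\frac12\ell_i(0)\le G-q_i/2$. This is the purpose of the query at $2u$.
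- For $i\in P\cap A$, we use (16). The iteration is regular, so Lemma 3 gives $\sigma_i^2=\|y_i\|^2\le\lambda s_i$.
- For $i\notin H\cup J$, we also use (16). Either $\sigma_i=\|y_i\|\le G_1$ or $\sigma_i=\|\nabla\phi_i(u)\|\le G$. By (7) and (13), the sum of $\sigma_i^2$ over this group is at most $2G_1^{2-p}\bar\kappa^p$.

Let $Z=\sum_{i\notin H}\gamma_i+\sum_{i\in P\cap A}s_i$. By the definition of the potential, $Z=n\,\mathbb E[\mathcal E-\mathcal E']$. Adding the four estimates gives
$$\Delta+\frac12\sum_{i\in P\setminus A}q_i\le\sqrt\lambda\,Z+\rho.\tag{17}$$

**Comparison with the potential.** We have
$$M(u)\le M(x^*)\le F(x^*)-\sum_{i\in P}\big(\phi_i(x^*)-\psi_i(x^*)\big),$$
so $\sum_{i\in P}\phi_i(x^*)\le\Delta+G|J|$. Using $s_i=q_i+\phi_i(x^*)$, then (17) and $\lambda\ge1$, we obtain
$$\mathcal E\le2\Delta+\sum_{i\in P\setminus A}q_i+\sum_{i\in P\cap A}s_i+G|J|\le3\sqrt\lambda\,Z+3\rho.$$
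This is the claimed inequality. ∎

## D Proof of Lemmas in Section 4.4

### D.1 Proof of Lemma 6

The second sum in (10) averages to zero over $i$. So $\bar g=\sum_kh(x_{k-1}-x_k)$, which is convex and independent of $\pi$.

Suppose that $|x_j|<1$ for all $j\ge k$. All terms of (10) with index greater than $k$ vanish. The terms with index less than $k$ involve only $x_1,\dots,x_{k-1}$ and $\pi_1,\dots,\pi_{k-1}$. Since $\Theta_k=1$, the two terms with index $k$ add up to
$$h(x_{k-1})+n\mathbf 1\{\pi_k=i\}Q_k(x).$$
This proves the second property of Definition 2.2.

On the support of $\Theta_kQ_k$, we have $\sum_{j\ge k}(|x_j|-1)_+^4\le1$, so $|x_j|\le2$ for all $j\ge k$. We also have $|x_{k-1}|\ge6$, since otherwise $Q_k$ vanishes near $x$. These conditions cannot hold for two different values of $k$, so the supports are disjoint.

On the same support, $\sum_{j\ge k}(|x_j|-1)_+^4$ has gradient of norm at most $4$ and Hessian of norm at most $12$. Thus $\Theta_k$ and its first two derivatives are bounded by absolute constants. Moreover $|Q_k|\le\lambda|x_k|\le2\lambda$, and $\|\nabla Q_k\|,\|\nabla^2Q_k\|\le3\lambda$. Hence the gradient and Hessian of $\Theta_kQ_k$ have norm at most $C_1\lambda$ for an absolute constant $C_1$. In particular, $g_i^\pi$ is Lipschitz.

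Finally, $\|\nabla^2\bar g\|\le4\lambda$, and at each point at most one $k$ contributes to the second sum in (10). Therefore
$$\Big(\frac1n\sum_i\|\nabla^2g_i^\pi(x)\|^p\Big)^{1/p}\le4\lambda+C_1\lambda\Big(\frac{(n-1)^p+n-1}n\Big)^{1/p}\le(4+2C_1)\lambda n^{1-1/p}.$$
∎

### D.2 Proof of Lemma 7

Clipping all coordinates to $[0,40N]$ increases neither $\|x\|^2$ nor any link. The unique minimizer therefore satisfies $0\le z_k\le40N$. Summing the optimality conditions over coordinates $k,\dots,D$ gives
$$h'(z_{k-1}-z_k)=2\sum_{j\ge k}z_j\le160N^2<\lambda,$$
where $z_0=40N$. Hence $z_{k-1}-z_k<10$ for every $k$, and $z_k\ge40N-10D=20N$. ∎
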